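# Too Nostalgic: A cube-root law for the loss spikes of Nostalgic Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nostalgic Adam (NosAdam) gives the $k$-th squared gradient the weight $k^{-\gamma}$. With a constant step size it has been seen to oscillate less than Adam, and this was attributed to its re-scaling term becoming stationary. We ask whether a stationary re-scaling term really makes the loss settle, and show that it need not, even on a one-dimensional quadratic with exact gradients. Without momentum, the re-scaling term converges from almost every initial state. The loss is then bounded for $\gamma\le 1/2$, unbounded for $1/2<\gamma\le1$, unbounded on a set of positive measure for $1<\gamma<3/2$, and convergent to zero for $\gamma>3/2$. In the unbounded runs, the record loss is asymptotic to a constant times $(t^\gamma/\sum_{k\le t}k^{-\gamma})^{1/3}$. We also find the form of this law for every momentum parameter. At the hyperparameters of the original experiments, almost every run has spikes of height proportional to $t$.

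## 1 Introduction

Adaptive gradient methods divide a gradient estimate by the square root of a weighted average of past squared gradients:
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\frac{v_0+\sum_{k\le t}b_kg_k^2}{B_t},\qquad x_{t+1}=x_t-\alpha_t\frac{m_t}{\sqrt{v_t}},\tag{1}$$
where $B_t=\sum_{k\le t}b_k$. In Adam [1] the weights $b_k$ increase geometrically, which can prevent convergence [2]. Huang, Wang and Dong [3] proposed non-increasing weights instead. They called the method Nostalgic Adam and $v_t$ its *re-scaling term*. Their main example, NosAdam-HH, has $b_k=k^{-\gamma}$ with $\gamma\ge0$.

The regret analysis in [3] takes $\alpha_t=\alpha/\sqrt t$, but the neural network experiments use constant or piecewise constant steps. With a constant step, Adam oscillated much more than NosAdam. The explanation offered was that the re-scaling term of NosAdam settles at a good value. This raises a question. *If the re-scaling term settles, does the loss settle too, and does more nostalgia help?*

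We answer it for $f(x)=hx^2/2$. The re-scaling term can converge while the loss has spikes of unbounded height, however small the step size is. The effect of nostalgia is not monotone: without momentum, the growing spikes appear as $\gamma$ passes $1/2$ and disappear as it passes $3/2$. We determine their growth up to a factor $C+o(1)$, for the discrete algorithm itself.

## 2 Related Work

Uniform weights ($\gamma=0$) occur in AdamNC [2], and general weights are treated by Zou et al. [4]. These works and [3] bound regret or averaged gradient norms. Such bounds allow rare large spikes.

The dynamics at a constant step have mostly been studied for a fixed decay rate $\beta_2$. Cohen et al. [5] identified the stability threshold of the recursion with $v_t$ frozen, and two-cycles were found in [6, 7]. Bai et al. [8] analyzed the stages of a spike on a scalar quadratic. Tang, Chen and Liu [9] mapped the spiking region in the $(\beta_1,\beta_2)$ plane.

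The closest rigorous results are [10] and [11]. Fong and Yang [10] proved that Adam is driven back towards the threshold on rank-one quadratics. Loh et al. [11] proved that on positive definite quadratics, every RMSProp run eventually stays within $O(\alpha)$ of the minimizer. We show that nostalgic weights destroy this boundedness, and we obtain the long-time asymptotics with momentum included.

Our proofs borrow several ideas. Damian, Nichani and Lee [12] modeled oscillations at the edge of stability by a planar system with a conserved energy, known in laser physics as the Toda oscillator [13]. Modified energies and adiabatic invariants are classical tools [14].

## 3 NosAdam with a Constant Step Size

Consider (1) with $g_t=hx_t$, $h>0$, $\alpha_t=\alpha>0$, $\beta_1\in[0,1)$ and $b_k=k^{-\gamma}$. A *run* is determined by its initial state $(x_1,m_0,v_0)$, with $x_1\neq0$ and $v_0\ge0$. "Almost every" refers to Lebesgue measure on these states. Put
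$$K=\frac{1+\beta_1}{1-\beta_1},\qquad v_\star=\Big(\frac{h\alpha}{2K}\Big)^2,\qquad f_\star=\frac{h\alpha^2}{8K^2}.$$
The following known facts [5, 7, 10] do not depend on the weights.

**Lemma 3.1.** *With $v_t$ frozen at $v$, the recursion is asymptotically stable exactly when $v>v_\star$. Moreover, $x_t=(-1)^{t-1}\alpha/(2K)$, $m_t=hx_t/K$, $v_t=v_\star$ ($t\ge1$) is a run of (1), with loss $f_\star$. We call it the cycle.*

*Proof.* Eliminating $x_t$ shows that $M_t=(-1)^tm_t$ satisfies
$$M_{t+1}=\tau_tM_t-\beta_1M_{t-1},\qquad \tau_t=(1+\beta_1)\big(2\sqrt{v_\star/v_t}-1\big).\tag{2}$$
Both roots of $\lambda^2-\tau\lambda+\beta_1$ lie in the open unit disk exactly when $|\tau|<1+\beta_1$. The cycle is checked by substitution, with $m_0=-hx_1/K$ and $v_0=0$. ∎

The behavior of the other runs is governed by
$$N_t=t^\gamma B_t^{\,2K^2-3},\qquad \nu=\lim_{t\to\infty}\frac{\log N_t}{\log t}=\gamma+(2K^2-3)\max(1-\gamma,0).$$
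Let $\hat f_t=\max_{k\le t}f(x_k)$ be the record loss. Call a run **regular** if $v_t\to v_\star$ and the following holds:

- if $\nu<0$, then $f(x_t)=f_\star+O(t^{\nu/4})$;
- if $\nu=0$, then $f(x_t)$ is bounded and has no limit;
- if $\nu>0$, then $\hat f_t\sim C N_t^{1/3}$ for some $C\in(0,\infty)$ depending on the run.

**Theorem 3.2 (Cube-root law).** *For every $\beta_1\in[0,1)$, almost every run behaves as follows.*

1. *If $0\le\gamma<1$, then either $0<\limsup f(x_t)/t<\infty$, or $v_t\to v_\star$. The second case requires $\nu\le3$. In that case the run is regular if $\nu<3$, and its loss is unbounded if $\nu=3$.*
2. *If $\gamma=1$, the run is regular, so $\hat f_t\sim C\big(t(\log t)^{2K^2-3}\big)^{1/3}$.*
3. *If $1<\gamma<3/2$, then either the run is regular, so $\hat f_t\sim Ct^{\gamma/3}$, or $x_t\to0$.*
4. *If $\gamma>3/2$, then $x_t\to0$ geometrically.*

*Regular runs have positive measure whenever $\gamma<3/2$ and $\nu<3$. Runs with $x_t\to0$ have positive measure whenever $\gamma>1$.*

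Without momentum, the first alternative in item 1 can be excluded.

**Theorem 3.3 (No momentum).** *Let $\beta_1=0$. Almost every run behaves as in the table.*

| Nostalgia | Behavior |
|---|---|
| $0\le\gamma<1/2$ | $f(x_t)=f_\star+O(t^{(2\gamma-1)/4})$ |
| $\gamma=1/2$ | $f(x_t)$ is bounded and has no limit |
| $1/2<\gamma<1$ | $\hat f_t\sim Ct^{(2\gamma-1)/3}$ |
| $\gamma=1$ | $\hat f_t\sim C(t/\log t)^{1/3}$ |
| $1<\gamma<3/2$ | $\hat f_t\sim Ct^{\gamma/3}$ or $x_t\to0$, each with positive measure |
| $\gamma>3/2$ | $x_t\to0$ geometrically |

*For $\gamma\le1$, almost every run also has $v_t\to v_\star$.*

*Under the standard initialization $v_0=0$, two further statements hold. If $1/2<\gamma<1$, the loss is unbounded for all but countably many $x_1$. If $\gamma<3/2$, every $x_1\ne\alpha/2$ close enough to $\alpha/2$ gives a regular run.*

Since $2K^2>3$ is equivalent to $\beta_1>5-2\sqrt6$, items 1 and 2 of Theorem 3.2 give the following.

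**Corollary 3.4.** *If $\beta_1>5-2\sqrt6\approx0.101$, then for every $\gamma\in[0,1]$ and every $\alpha>0$, almost every run has unbounded loss.*

The proofs are in the appendix.

## 4 Why a Cube Root?

This section is heuristic, and the proofs do not rely on it. Let $\omega=v/v_\star-1$, $y=\log(f/f_\star)$ and $\theta=b_t/B_t$. Near the threshold, the run resembles the oscillator
$$\dot y=-2K\omega,\qquad \dot\omega=\theta(e^y-1)-(2-K^2)\theta\omega .$$
A loop whose spike has height $E\gg1$ has extent about $E$ in $y$ and $\sqrt{\theta E}$ in $\omega$. Its area is therefore about $\sqrt\theta E^{3/2}$. The last term of the equation scales areas by $B_t^{K^2-2}$. Equating the two gives $E^3\propto N_t$.

Without momentum, forgetting shrinks the loop, while the decrease of $\theta$ stretches it in the $y$ direction. Nostalgia weakens the first effect, and the two balance at $\gamma=1/2$. The loop keeps narrowing in the $\omega$ direction, so $v_t$ converges while the spikes grow.

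For $\gamma>1$, one loop takes about $\sqrt{E/\theta}\approx t^{2\gamma/3}$ steps. Beyond $\gamma=3/2$ this exceeds the age of the run, and the next spike never arrives.

## 5 Examples

We report no numerical experiments. The following are consequences of the theorems.

**The original hyperparameters.** The experiments in [3] use $\beta_1=0.9$ and $\gamma\le0.1$. Then $K=19$ and $\nu=719-718\gamma>3$. Almost every run therefore has $0<\limsup f(x_t)/t<\infty$.

**Quadratic valleys.** Suppose an objective is exactly quadratic on a bounded interval around a local minimum. If $\gamma\le1$ and $\nu>0$, almost every run started in that interval leaves it, however wide the interval is.

**Higher dimensions.** For a diagonal Hessian, the theorems apply to each coordinate. For any $\mathcal H\succ0$, choose $w\in\{\pm1\}^d$ maximizing $w^\top\mathcal Hw$, as in [11]. Then $w_i(\mathcal Hw)_i\ge \mathcal H_{ii}>0$. States in which $x$, $m$ and $v$ are multiples of $w$, $\mathcal Hw$ and $(\mathcal Hw)^2$ follow the scalar recursion. So the divergent runs above exist on every positive definite quadratic.

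## 6 Discussion

A convergent re-scaling term does not imply a bounded loss. For $1<\gamma<3/2$, the total decrease of $v_t$ is even finite, and the loss can still be unbounded.

Several cases remain open. We do not treat $\gamma=3/2$. With momentum, our almost-everywhere statements randomize $m_0$ and $v_0$, so they do not cover the slice $m_0=v_0=0$. For $\beta_1>0$, $\gamma<1$ and $\nu\le3$, we do not determine whether spikes of order $t$ occur with positive measure. Finally, we use exact gradients and, as in [3], no constant in the denominator. Noise or higher derivatives of the loss may change the asymptotics.

## Appendix A: Proof of Theorems 3.2 and 3.3

Write $\beta=\beta_1$ and $\theta_t=b_t/B_t$. Measure $x$, $m$ and $v$ in units of $\alpha/(2K)$, $h\alpha/(2K^2)$ and $v_\star$. Then $f/f_\star=x^2$, $v_1=v_0+x_1^2$, and
$$m_t=\beta m_{t-1}+(1+\beta)x_t,\qquad v_t=(1-\theta_t)v_{t-1}+z_t\quad(t\ge2),\qquad x_{t+1}=x_t-\frac{2m_t}{\sqrt{v_t}},$$
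where $z_t=\theta_tx_t^2$. The sequence $B_tv_t$ is non-decreasing. Also $\theta_t\le1/t$, and
$$\theta_{t+1}/\theta_t=(1+1/t)^{-\gamma}(1-\theta_{t+1})=1-\chi_t+O(t^{-2}),\qquad \chi_t=\gamma/t+\theta_t .$$

Put $n_t=z_t+1/t$. We write $\Delta a=a_{t+1}-a_t$ and often omit the index $t$. A *block* is an interval of times $[t,2t]$. Positive constants $c,C$ may depend on the run unless stated otherwise.

We begin with a bound that holds for all runs.

**Lemma A.1.** *The sequence $v_t$ is bounded, $x_t^2+m_t^2=O(1/\theta_t)$, and the sums of $n_t$ over blocks are bounded.*

**Proof of Lemma A.1.** The weights are non-increasing, so $x_k^2\le v_t/\theta_t$ for $k\le t$. Hence $m_t^2\le Cv_t/\theta_t$. With $a_t=2/\sqrt{v_t}$, the quantity $P_t=x_t^2+\frac{\beta}{1+\beta}a_{t-1}m_{t-1}^2$ therefore satisfies $\theta_tP_t\le C(1+v_{t-1})$.

Squaring the relation $m_t-(1+\beta)x_t=\beta m_{t-1}$ to eliminate $x_tm_t$ gives
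$$x_{t+1}^2=x_t^2-(1+\beta)a_tx_t^2-\frac{a_t}{1+\beta}(m_t^2-\beta^2m_{t-1}^2)+a_t^2m_t^2 .$$
For large $t$ we have $\beta a_t\le a_{t-1}$. If also $v_t\ge4K^2$, it follows that $P_{t+1}\le P_t-a_tx_t^2$. Since $\sqrt{v_t}-\sqrt{v_{t-1}}\le z_t/\sqrt{v_t}$, we get
$$\theta_{t+1}P_{t+1}+2\sqrt{v_t}\le\theta_tP_t+2\sqrt{v_{t-1}}.$$
The right side is bounded at the start of each excursion of $v$ above $4K^2$. So $v_t$ is bounded. The last claim follows from
$$\sum_{t<k\le t'}z_k=v_{t'}-v_t+\sum_{t<k\le t'}\theta_kv_{k-1}.\tag{3}$$
∎

Next we discard a null set. Call a run *generic* if it has the following properties.

- If $\beta>0$: for all large $t$, $|x_t|+|m_t|>\beta^{3t/4}$, and $(x_t,m_t,v_t)$ is farther than $\beta^{2t/5}$ from both points of the cycle.
- If $\beta=0$: for all $t$, $x_t\ne0$ and $(x_t^2,v_t)\neq(1,1)$. When $\gamma\le1$, we also require the *ratio bound* $|x_{t+1}/x_t|\ge t^{-5}$ for all large $t$.

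**Lemma A.2.** *Almost every run is generic.*

**Proof of Lemma A.2.** For $\beta>0$, the map $(x_1,m_0,v_0)\mapsto(x_t,m_t,v_t)$ is a composition of injective triangular maps, with Jacobian $\beta^t/B_t$. The excluded sets, restricted to $v\le t$, have volume $O(\beta^{6t/5})$. Their preimages have summable volumes, so the Borel–Cantelli lemma applies.

For $\beta=0$, put $y_t=\log x_t^2$, so that $\Delta y=2\log|2/\sqrt{v_t}-1|$. Off the null set $v_t=4$, the step $(y_t,v_t)\mapsto(y_{t+1},v_{t+1})$ is injective with Jacobian $1-\theta_{t+1}$. Pulling a set back from time $t$ to time 1 thus multiplies its area by at most $B_t\le t$. This gives the first two properties.

The set $\{|y|\le t^2,\ |2/\sqrt v-1|<t^{-5}\}$ has area $O(t^{-3})$, so almost every run avoids it for large $t$. If $\gamma\le1$, then $x_t\not\to0$, since otherwise $v_t\to0$ and $|x_{t+1}/x_t|\to\infty$. So $y_t\ge-t^2$ at some arbitrarily late time, while $y_t\le C\log t$ for large $t$. By induction, the ratio bound and $y_t\ge-t^2$ hold from that time on. ∎

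Put $s_t=m_t/x_t$. We say that a run *reaches the edge* if $v_t\to1$ and $s_t\to1$.

**Lemma A.3.** *A generic run reaches the edge if $\gamma=1$, or if $\gamma<1$ and $z_t\to0$. If $\gamma>1$, it either reaches the edge or converges to zero geometrically.*

**Proof of Lemma A.3.** *Step 1: no long stay below 1.* Suppose $v_k\le1-\epsilon$ for $k_0\le k\le t$. By (2), there is $\lambda=\lambda(\epsilon)>1$ with $(\lambda+\beta/\lambda)|M_k|\le|M_{k+1}|+\beta|M_{k-1}|$ on this interval. Since $\lambda+\beta/\lambda>1+\beta$, the discrete maximum principle gives
$$|M_k|\le|M_{k_0}|(\beta/\lambda)^{k-k_0}+|M_t|\lambda^{k-t}.$$
Suppose this happens for infinitely many $t$, with $k_0\le t^{1-\epsilon/2}$.

If $\beta>0$, take $k=\lfloor\delta t\rfloor$, where $\delta>0$ satisfies $\lambda^{\delta-1}<\beta^\delta$. Then $|x_k|+|m_k|\le\beta^{k-o(k)}$, contradicting genericity. If $\beta=0$, we have $|x_{k_0}|\le\lambda^{k_0-t}|x_t|$. This is impossible for fixed $k_0$. For $\gamma=1$ it is impossible for varying $k_0$ as well, by the ratio bound.

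Hence $\limsup v_t\ge1$. If $\gamma=1$, then even $\liminf v_t\ge1$. Indeed, for large $t$ the monotonicity of $B_kv_k$ turns $v_t\le1-2\epsilon$ into $v_k\le1-\epsilon$ on $[\lfloor t^{1-\epsilon/2}\rfloor,t]$.

*Step 2: $z_t\to0$ when $\gamma=1$.* The form $\Pi_\tau(a,a')=2a^2+(1+\beta^2)a'^2-2\tau aa'$ is uniformly positive definite on a neighborhood of $|\tau|\le1+\beta$. It satisfies
$$\Pi_\tau(a,a')-\Pi_\tau(\tau a-\beta a',a)=(1-\beta)\big[(1+\beta)(a^2+a'^2)-2\tau aa'\big].$$
By Step 1, $\pi_t=\theta_t\Pi_{\tau_t}(M_t,M_{t-1})$ therefore obeys $\pi_{t+1}\le(1+o(1)+Cn_{t+1})\pi_t$.

Suppose $z_t\ge\epsilon$ infinitely often. Then, for every fixed $j$, there are arbitrarily late $t$ with $\pi_k\ge c\epsilon$ on $[t-j,t]$, where $c$ is independent of $j$. But the block sums of $\pi_k$ are bounded, because $\theta_km_k^2\le\beta\theta_{k-1}m_{k-1}^2+Cz_k$. This is a contradiction.

*Step 3: $v_t$ converges.* For $\gamma>1$, the sequence $B_tv_t$ is monotone and bounded. For $\gamma\le1$ we have $z_t\to0$. So $\xi_t=\sqrt{\theta_t}(M_t,M_{t-1})\to0$, and $z_t\le C|\xi_t|^2$.

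Suppose some $v^\circ\ne1$ lies strictly between $\liminf v_t$ and $\limsup v_t$. The matrix $D$ of (2) at $v^\circ$ has no eigenvalue on the unit circle. Split $\xi$ into unstable and stable parts, and set
$$q(\xi)=\sum_{j\ge1}|D^{-j}\xi^u|^2-\sum_{j\ge0}|D^j\xi^s|^2.$$
Then $q(D\xi)-q(\xi)\ge|\xi|^2/2$. Thus $q(\xi_{t+1})-q(\xi_t)\ge|\xi_t|^2/4$ when $t$ is large and $v_t$ lies in a small interval around $v^\circ$. The sum of $z_t$ over a late stay in this interval is therefore $o(1)$. Since $v_t-v_{t-1}\le z_t\to0$, the interval is crossed upwards only finitely often, a contradiction.

*Step 4: the limit.* If $\lim v_t>1$, the matrices of (2) converge to one with spectral radius below 1. So $x_t\to0$ geometrically. For $\gamma\le1$ this would force $v_t\to0$, so it requires $\gamma>1$.

Otherwise $v_t\to1$. For $\beta=0$, we have $s_t=1$. For $\beta>0$ we use Poincaré's theorem [15]: if the coefficients of a linear recurrence converge and the limiting characteristic roots have distinct moduli, then every solution is eventually zero or has consecutive ratios tending to a root. Here the roots are $1$ and $\beta$, and genericity leaves only $M_{t+1}/M_t\to1$. Hence $s_t=(1+\beta)M_t/(M_t+\beta M_{t-1})\to1$. ∎

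We now work near the edge. Put $\omega=v-1$, $y=\log x^2$, $p=z-\theta$ and $R=2s/\sqrt v-1$. The recursion becomes
$$s_{t+1}=\Phi(s_t,v_t):=1+\beta-\beta s_t/R_t,\qquad \Delta y=2\log R_t,\qquad \Delta\omega=p_{t+1}-\theta_{t+1}\omega_t.\tag{4}$$
At $(1,1)$ we have $\partial_s\Phi=\beta$ and $\partial_v\Phi=-\beta$. The implicit function theorem gives a smooth $S$ with $\Phi(S(\omega),1+\omega)=S(\omega)$, $S(0)=1$ and $S'(0)=-\beta/(1-\beta)$. Define
$$F(\omega)=-2\log R(S(\omega),1+\omega)=2K\omega+O(\omega^2),\qquad \kappa=K^2-1=\frac{4\beta}{(1-\beta)^2},$$
$$T=K\omega^2/\theta,\qquad U=e^y-1-y,\qquad E=T+U,$$
$$\rho=\sqrt{\theta E},\qquad\sigma=\rho+t^{-1/2},\qquad \eta=s-S(\omega)-\kappa p/4 .$$
The elementary bounds $(e^y-1)^2\le2(1+e^y)U$ and $e^y\le C(1+U)$ give
$$|\omega|\le\rho,\qquad |p|\le n,\qquad |p|\le C\sqrt n\,\rho,\qquad \sqrt n\le C\sigma.\tag{5}$$

Call a time *near* if $\rho+|\eta|+1/t\le\epsilon_0$. Call it *aligned* if, in addition, $\rho>0$ and $|\eta|\le An\rho$. In the next two lemmas, $A$, $\epsilon_0$ and all constants in the one-step estimates depend only on $\beta$ and $\gamma$.

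**Lemma A.4.** *For suitable $A$ and $\epsilon_0$, at near times*
$$|\eta_{t+1}|\le\sqrt\beta\max(|\eta|,An\rho),\qquad\rho_{t+1}\le C(\rho+|\eta|).$$
*At aligned times,*
$$\Delta y=-F(\omega)+\kappa p+O(n\rho)=-2K\omega+O(\sigma\rho),\tag{6}$$
*and $t+1$ is aligned if it is near. A generic run that reaches the edge has $\rho\to0$ and is eventually aligned.*

**Proof of Lemma A.4.** Put $r=\rho+|\eta|$. By (4) and (5), we have $\Delta y=O(r)$, $\Delta p=O(nr)$ and $\Delta\omega=p+O(nr)$. These give $\Delta(\rho^2)=O(\sqrt n\,r^2)$ and
$$\eta_{t+1}=(\beta+O(r))\Big(\eta+\frac{\kappa p}4\Big)+\frac{\beta p}{1-\beta}-\frac{\kappa p}4+O(nr).$$
The terms linear in $p$ cancel, so $|\eta_{t+1}|\le(\beta+C(r+n))|\eta|+Cn\rho$. For $\beta>0$, take $A$ large and then $\epsilon_0$ small. For $\beta=0$, the variable $\eta$ vanishes identically.

At an aligned time, $n_{t+1}\rho_{t+1}=(1+O(\sigma))n\rho$, so the alignment inequality persists. Expanding $2\log R$ around $s=S(\omega)$ gives (6).

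If the run reaches the edge, then $z_t\to0$ and $y_t=o(t)$, so $\rho,\eta\to0$. Suppose it is never aligned at late times. Then either it lies on the cycle, or $|\eta_t|=O(\beta^{t/2})$ and $\rho_t\le t|\eta_t|/A$. Both cases contradict genericity. ∎

The central computation concerns a modified energy. With $G(\omega)=\int_0^\omega F$, let
$$H=U+\theta^{-1}\Big[G(\omega)-(K+\kappa)p\omega-\tfrac23K\kappa\,\omega^3\Big],\qquad d_t=\frac\gamma t+(2K^2-3)\theta_t .$$
Note that $d_t=\Delta\log N_t+O(t^{-2})$ and $td_t\to\nu$.

**Lemma A.5.** *At aligned times, $H=(1+O(\sigma))E$ and*
$$\Delta H=d\,T+O(n\sigma E),\tag{7}$$
$$\Delta(\omega y)=yp-2K\omega^2+O\big(\sigma\rho^2+(z+\theta+\sigma/t)\rho|y|\big).\tag{8}$$
*In particular, $E$ varies by a bounded factor on an aligned block.*

**Proof of Lemma A.5.** The first claim follows from (5). By (4)–(6),
$$\Delta p=-2Kz\omega+O(n\sigma\rho),\qquad \Delta\omega=p-2Kz\omega-\theta\omega+O(n\sigma\rho).$$
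Together with $\Delta(\omega y)=y\Delta\omega+\omega_{t+1}\Delta y$, this gives (8).

Next use Taylor's formula and the identity $\theta\Delta U=p\Delta y+z(e^{\Delta y}-1-\Delta y)$. Up to errors $O(n\sigma\rho^2)$,
$$\begin{aligned}
\Delta G&=Fp+Kp^2-4K^2z\omega^2-2K\theta\omega^2,\\
\Delta(\theta U)&=-Fp+\kappa p^2+2K^2z\omega^2-\chi\theta U,\\
\Delta(p\omega)&=p^2-2Kz\omega^2,\\
\Delta(\omega^3)&=3(z-\theta)\omega^2 .
\end{aligned}$$
In $\Delta(\theta H)$, the terms $Fp$, $p^2$ and $z\omega^2$ cancel. What remains is $2K(\kappa-1)\theta\omega^2-\chi\theta U$. Hence
$$\Delta H=2(\kappa-1)\theta T-\chi U+\chi E+O(n\sigma E),$$
which is (7). The last claim follows from $\Delta\log H=O(n)$ and (3). ∎

For $\gamma<3/2$, put $\hat\sigma=\rho/(t\theta)+t^{-1/4}$. Call a run *adiabatic* if it is eventually aligned and $\hat\sigma\to0$.

**Lemma A.6.** *Let $\gamma<3/2$. An adiabatic run can exist only if $\nu\le3$. It is unbounded if $\nu>0$, and regular if $\nu<3$.*

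*If $\nu<3$, every generic run that starts close enough to the initial state of the cycle is adiabatic. For $\beta=0$, genericity can be replaced here by $(x_1^2,v_1)\neq(1,1)$.*

**Proof of Lemma A.6.** Since $|y|\le C(\sqrt U+U)$ and $t\sqrt\theta\ge ct^{1/4}$, we have
$$\rho|y|/(t\theta)\le C\hat\sigma E.\tag{9}$$
Let $W=(y-1)e^y+1\ge0$. For any sequence with $a_t=O(1/t)$ and $\Delta a=O(t^{-2})$, equations (8) and (9) give
$$\Delta(a\omega y/\theta)=a(U+W-2T)+O(n\hat\sigma E).\tag{10}$$
Thus $L=H+d\omega y/(3\theta)$ satisfies $L=(1+O(\hat\sigma))E$ and
$$\Delta L=\tfrac d3(L+W)+O(n\hat\sigma E).\tag{11}$$
Since $y\le C\log t$, we have $W\le C\log t\cdot\min(U,1+e^y)$. While $\hat\sigma$ is bounded, (3) shows that the block sums of $e^y$ are $O(t)$. So the block sums of $W$ are $O(t\log t)$.

*Step 1: spikes attain the energy.* Take an adiabatic run and a window $[t,(1+\delta)t]$, with $\delta\in(0,1]$ fixed. Summing (10) with $a_k=1/k$ gives $\sum 3T_k/k\ge\sum E_k/k-o(E_t)$. Hence $\sum|\omega_k|\ge c\delta t\rho_t$. On the other hand, summing (6) and using (9) gives $\sum\omega_k=o(t\rho_t)$. So $\omega$ takes both signs in every late window.

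Applying this to two consecutive shorter windows, every late window contains a time $k$ with $\omega_{k-1}<0\le\omega_k$. By (4), $p_k>\omega_k\ge0$. Hence $y_k>0$, and $T_k=o(E_k)$ by (5). Therefore
$$y_k>0,\qquad U_k\sim E_k\quad\text{at these times.}\tag{12}$$

*Step 2: the energy.* By (11),
$$\Delta\log L=\tfrac d3(1+W/L)+O(n\hat\sigma).$$
The errors up to time $t$ sum to $o(\log t)$.

Suppose $\nu>0$. Then $E\ge t^{\nu/3-o(1)}$, so the run is unbounded by (12). Since $E=o(t^2\theta)=o(t)$, we must have $\nu\le3$. Moreover $\sum W/(tL)<\infty$, so $E=t^{\nu/3+o(1)}$.

If $0<\nu<3$, then $\nu/3<\min(1,2-\gamma)$, and so $\hat\sigma=O(t^{-c})$. The errors are now summable, and $E\sim CN_t^{1/3}$ with $C>0$. We always have $x_k^2\le(1+o(1))E_k$, and (12) gives asymptotic equality in every window. As $N_t$ is regularly varying with positive index, $\max_{k\le t}x_k^2\sim CN_t^{1/3}$.

Suppose $\nu<0$. Then $\gamma<1$ and $E\le t^{\nu/3+o(1)}$, so $W=U+O(E^{3/2})$. For $L'=H+d\omega y/(4\theta)$, equations (7) and (10) give $\Delta\log L'=d/2$ up to summable errors. Hence $E=O(t^{\nu/2})$ and $y=O(t^{\nu/4})$.

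Suppose $\nu=0$. Then $\gamma<1$, and $d=O(t^{\gamma-2})$ is summable. Equation (7) first gives $E=t^{o(1)}$. Thus $\sigma=t^{-1/2+o(1)}$, and (7) then shows that $E$ has a positive finite limit. So $x_t$ is bounded, and $\limsup x_t^2>1$ by (12). Since the weighted averages $v_t$ tend to 1, the sequence $x_t^2$ has no limit.

*Step 3: runs near the cycle.* Let $\nu<3$. While $\hat\sigma$ is small, $Q=L/(t^2\theta)$ is comparable to $(\rho/(t\theta))^2$. At late aligned times, (11) then gives
$$\Delta Q\le(-c/t+Cn\hat\sigma)Q+CW/(t^3\theta).$$
The block sums of $n$ are bounded, and those of the last term are $O(t^{-1/2}\log t)$. All these constants are independent of the run. By the discrete Gronwall inequality, if $Q$ is small enough at an aligned time beyond a fixed $t_0$, then the run stays aligned and $Q\to0$.

By continuity, a run starting near the cycle has $\rho_{t_0}$ and $\eta_{t_0}$ as small as we wish. Until it is aligned, Lemma A.4 gives $|\eta_t|\le\beta^{(t-t_0)/2}|\eta_{t_0}|$ and $\rho_t\le t|\eta_t|/A$. So a generic run stays near and becomes aligned, with $Q$ small. For $\beta=0$, injectivity shows that a run off the cycle is already aligned at $t_0$. ∎

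For $\gamma<1$ we have $t\theta\asymp1$, so a generic run that reaches the edge is adiabatic. Larger $\gamma$ needs a further argument.

**Lemma A.7.** *Let $\gamma\ge1$ and $Y_t=\log t+\sum_{k\le t}k\theta_k$. A generic run that reaches the edge satisfies $\omega_t=O(Y_t/t)$ and $y_t=O(Y_t)$. It is adiabatic if $\gamma=1$. If $1<\gamma<3/2$, it is adiabatic or $x_t\to0$.*

**Proof of Lemma A.7.** *Step 1: the bounds.* We use $\Delta y=-F(\omega)+O(n)$. For $k\le t$ we have $\omega_k\le\omega_t+C\sum_{k<j\le t}\theta_j$. If $\omega_t<0$, summing over $k$ gives $y_t\ge ct|\omega_t|-CY_t$. Since $y_t\le C\log t$, this proves $\omega_t\ge-CY_t/t$.

If $\gamma>1$, then $B_tv_t\le B_\infty:=\lim B_t$, so
$$\omega_t\le t\theta_t/(\gamma-1).\tag{13}$$

If $\gamma=1$, then $t\theta_t=1/B_t\asymp Y_t/t$. We have $\omega_t\le1/B_t$ infinitely often, since otherwise $y_t\to-\infty$ and $v_t\to0$. Take such a late $t$. On the preceding $\lceil B_t\rceil$ steps, $\Delta y\le C/B_t+Cn$, so $z_k\ge cz_t$. Over these steps $\omega$ rises by at most $C/B_t$. Hence (3) gives $B_t^2z_t\le C$.

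On a following excursion with $\omega_k>1/B_k$, we have $\Delta y\le-c/B_k+Cn_k$. By induction, $B_k^2z_k$ falls by at least $c'B_kz_k$ at each step. So the increments $B_kz_k$ of $B_kv_k$ have bounded sum, and $\omega_k\le C/B_k$.

In both cases $\omega_t\le Ct\theta_t\le 2CY_t/t$. Summing $\Delta y$ now gives $y_t\ge-CY_t$.

*Step 2: a Lyapunov function.* Let $\gamma<3/2$ and $\ell=t^2\theta\asymp Y_t$. By Step 1 and (3), the block sums of $e^y$ are $O(t)$. So the block averages of $E$ are $O(\ell)$. Lemma A.5 gives $E=O(\ell)$, and thus $\sigma=O(t\theta)$.

Define the bounded sequences
$$\Omega=\frac{\omega}{t\theta},\qquad X=-\frac y\ell,\qquad Z=1-(\gamma-1)\Omega,\qquad \Lambda=\frac H\ell-(\gamma-1)\Omega X .$$
Then $Z\ge0$ by (13), $X\ge-C(\log t)/\ell$, $|\Delta X|\le C/t$ and $\Delta\Omega\ge-C/t$.

Write $\approx$ for equality up to errors whose absolute block sums are $O(t\theta+(\log t)/\ell)$. These sums tend to zero, and for $\gamma>1$ the errors are summable. We have $\Delta\log\ell=(2-\gamma)/t+O(\theta)$ and $H/(t\ell)\approx(K\Omega^2+X)/t$. So (7) and (8) become
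$$\Delta(H/\ell)\approx\frac{2(\gamma-1)K\Omega^2-(2-\gamma)X}t,\qquad \Delta(\Omega X)\approx\frac{2K\Omega^2-X+(2\gamma-3)\Omega X}t.\tag{14}$$
Consequently
$$\Delta\Lambda\approx-(3-2\gamma)\,|X|Z/t.\tag{15}$$

*Step 3: its limit.* Suppose $\sum|X_k|/k\to0$ along a sequence of windows $[(1-c)t,t]$. Then $X\to0$ uniformly on them, because $|\Delta X|\le C/t$. The second relation in (14) gives $\sum\Omega_k^2/k\to0$, so $\sum\Lambda_k/k\to0$. By (15), $\Lambda_t\to0$ along the sequence.

If $\gamma=1$, then $Z=1$. Choose windows ending at times where $\Lambda$ approaches its upper limit. By (15) they have the property above, so $\limsup\Lambda=0$.

If $\gamma>1$, then (15) shows that $\Lambda$ converges and $\sum|X|Z/t<\infty$. If $Z\to0$, then $\omega\ge ct\theta$ eventually, so $y_t\to-\infty$ and $x_t\to0$. Otherwise $Z_t\ge 2c_1$ infinitely often, for some $c_1>0$. Since $\Delta\Omega\ge-C/t$, we have $Z\ge c_1$ on windows $[(1-c)t,t]$ ending at these times. Hence $\lim\Lambda=0$.

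Finally, $\Lambda=K\Omega^2+|X|Z+e^y/\ell+o(1)$. So $\limsup\Lambda=0$ implies $\Omega\to0$, and then $H/\ell\to0$. This says that $\hat\sigma\to0$. ∎

Beyond $\gamma=3/2$, the same bounds confine the edge runs to a null set.

**Lemma A.8.** *If $\gamma>3/2$, the generic runs that reach the edge form a null set.*

**Proof of Lemma A.8.** For $J>0$, the rectangle $\mathcal R_t=\{|y|\le JY_t,\ |\omega|\le JY_t/t\}$ has area $O(Y_t^2/t)\to0$. By Lemma A.7, each run in question stays in these rectangles from some time $t_0$ on, for some integer $J$. For $\beta=0$ this finishes the proof, because pulling back multiplies areas by at most $B_\infty$.

Let $\beta>0$ and fix a small $\epsilon$. Let $\mathcal A$ be the set of states $(s,y,v)$ at time $t_0$ whose orbits stay in the rectangles and satisfy $|s-1|+|\omega|+z\le\epsilon$ forever. It suffices to show that each such $\mathcal A$ is null. One step of (4) is injective, with Jacobian $(1-\theta_{t+1})\beta/R_t^2$. So the Jacobian from $t_0$ to $t$ is at least $c\beta^te^{-y_t}$ on $\mathcal A$.

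Take two orbits from $\mathcal A$ with the same $(y_t,v_t)$. Write $\delta$ for their difference, and let $\bar z=z+z'$. From (4),
$$\delta s_{k+1}=\frac{\beta}{R_kR_k'}\big(\delta s_k+O(\delta v_k)\big),\qquad |\delta y_k|\le|\delta y_{k+1}|+C_0(|\delta s_k|+|\delta v_k|),$$
$$(1-\theta_{k+1})|\delta v_k|\le|\delta v_{k+1}|+\bar z_{k+1}|\delta y_{k+1}| .$$
Set $A_1=2C_0/(1-\sqrt\beta)$ and $A_2=A_1/(1-\sqrt\beta)$. We prove by backward induction that
$$|\delta y_k|\le A_1|\delta s_k|,\qquad|\delta v_k|\le A_2\bar z_k|\delta s_k|.$$
This is trivial at $k=t$. If it holds at $k+1$, then $|\delta v_k|\le(1+O(\epsilon))(A_1+A_2)\bar z_k|\delta s_{k+1}|$. Hence
$$|\delta s_{k+1}|\le\frac\beta{R_kR'_k}(1+C\bar z_k)|\delta s_k|.\tag{16}$$
For small $\epsilon$, this gives $|\delta v_k|\le\sqrt\beta(A_1+A_2)\bar z_k|\delta s_k|$ and $|\delta y_k|\le(\sqrt\beta A_1+2C_0)|\delta s_k|$, which closes the induction.

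By (3), $\sum\bar z_k$ is bounded uniformly on $\mathcal A$. Multiplying the inequalities (16) gives $|\delta s_t|\le C\beta^te^{-y_t}$. This bounds the length of each $s$-fiber of the image of $\mathcal A$, and it matches the lower bound on the Jacobian. By change of variables, $|\mathcal A|\le C|\mathcal R_t|\to0$. ∎

It remains to rule out spikes of order $t$ when there is no momentum.

**Lemma A.9.** *If $\beta=0$ and $\gamma<1$, every generic run has $v_t\to1$.*

**Proof of Lemma A.9.** Put $u_t=v_t^{-1/2}$, so that $|x_{t+1}/x_t|=|2u_t-1|$. Denote the lower and upper limits of $u_t$ by $\underline u$ and $\bar u$. Lemma A.1 and Step 1 of Lemma A.3 give $0<\underline u\le1$. Also $\bar u\ge1$, since otherwise $x_t\to0$ and $v_t\to0$.

Let $I(u)=\int_1^u s\log|2s-1|\,ds$. This function decreases on $[0,1]$ from $I(0)=1/2$, and increases afterwards.

*Step 1: between spikes.* We show that $I(\bar u)\le I(\underline u)$. Let $1<a<a'<\bar u$. There are arbitrarily late $t<t'$ with $u_t\le a$, $u_k>a$ on $(t,t']$, and $u_{t'}>a'$. Since $u_k^2/B_k$ is non-increasing, $u_t\to a$ and $t'-t\ge ct$. The iterates grow geometrically on $(t,t']$, and $x_{t'}^2=O(t')$. So $x_t^2\le e^{-c't}$.

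Let $t_0<t$ be the last time with $x_{t_0}^2\ge1/t$. Then $t_0\to\infty$, because $x_k\not\to0$. On $[t_0,t]$ we have $0\le B_tv_t-B_kv_k\le B_t/t$. Hence, uniformly on this interval,
$$u_k=(a+o(1))(k/t)^{(1-\gamma)/2}.$$
Pass to a subsequence along which $u_{t_0}\to a_0\in[\underline u,a]$.

These $u_k$ increase by at least $c/t$ per step, since $v_{k-1}-v_k=\theta_k(v_{k-1}-x_k^2)$. Consider
$$\frac1t\sum_{t_0\le k<t}\log|2u_k-1|=\frac1t\log|x_t/x_{t_0}|\le-c'/2+o(1).$$
By the spacing and the ratio bound, the terms with $|2u_k-1|\le\epsilon$ contribute $O(\epsilon\log(1/\epsilon))+o(1)$. So these Riemann sums converge, and
$$\int_{a_0}^a s^{2/(1-\gamma)-1}\log|2s-1|\,ds<0 .$$
The integrand is at least $s\log|2s-1|$, so $I(a)<I(a_0)$. This forces $a_0<1$, and hence $I(a)<I(\underline u)$. Letting $a\uparrow\bar u$ proves the claim.

Since $s\log(2s-1)\ge2(s-1)$ for $s\ge1$, we obtain
$$(\bar u-1)^2\le I(\underline u)\le 1/2,\qquad\text{so}\quad\bar u<7/4.\tag{17}$$

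*Step 2: during spikes.* We show that $\underline u\ge1/\bar u$. Put $\psi(v)=4(\sqrt v-1)/v$, so that $z_{t+1}\le(1-\psi(v_t))z_t$. Let $\Psi(v)=8(\sqrt v-1-\log\sqrt v)$ for $v\le4$, and $\Psi(v)=\Psi(4)$ for $v\ge4$. Then
$$\Psi(v)-\Psi(v')\le\psi(v)(v-v')\qquad(0<v'\le v).\tag{18}$$
For $v\le4$ this is convexity. For $v\ge\max(4,v')$, the left side is constant in $v$ and the right side is increasing.

Taking $v=v_t$ and $v'=v_t-z_t$ gives
$$z_{t+1}+\Psi(v_t)\le z_t+\Psi((1-\theta_t)v_{t-1})\le z_t+\Psi(v_{t-1})+C\theta_t .$$
A late stretch with $z\ge\epsilon$ has bounded length, because $v$ gains at least $\epsilon/2$ per step. At the time $t$ just before it, $z_{t+1}>z_t$, so $v_t<1$. The middle expression is then at most $\epsilon+\Psi(\bar u^{-2})+o(1)$. Hence $\limsup z_t\le\Psi(\bar u^{-2})$.

When $v_t\ge1$, (18) and the monotonicity of $\Psi$ on $[1,\infty)$ give
$$z_{t+1}+\Psi(v_t)\le z_t+\Psi(\max(v_{t-1},1)).$$
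Iterate this along the excursions of $v$ above $1+\epsilon$, and let $\epsilon\to0$. We get $\Psi(\underline u^{-2})\le\limsup z_t$.

Finally, $\Psi(\bar u^{-2})\le\Psi(\bar u^{2})$, because $2\log\bar u\le\bar u-1/\bar u$. Since $\bar u^2<4$, it follows that $\underline u^{-2}\le\bar u^2$.

*Step 3: comparison.* Use $-\log r\le(1-r)/\sqrt r$ on $(0,1]$, and the fact that $s/\sqrt{2s-1}$ decreases on $(1/2,1]$. Steps 1 and 2 give
$$(\bar u-1)^2\le I(1/\bar u)\le\frac{(1-1/\bar u)^2}{\sqrt{\bar u(2-\bar u)}} .$$
If $\bar u>1$, this says $\bar u^5(2-\bar u)\le1$. But $u^5(2-u)$ is log-concave, equals 1 at $u=1$, and exceeds 1 at $u=7/4$. By (17), $\bar u=1$. Step 2 then gives $\underline u=1$. ∎

**Proof of Theorem 3.2.** By Lemma A.2, we may assume that the run is generic. Let $\gamma<1$, so that $z_t\asymp x_t^2/t$. If $z_t\not\to0$, Lemma A.1 gives the first alternative of item 1. Otherwise the run is adiabatic by Lemmas A.3 and A.4, and Lemma A.6 gives the second.

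Items 2 and 3 follow from Lemmas A.3, A.7 and A.6. Item 4 follows from Lemmas A.3 and A.8.

Regular runs have positive measure by Lemma A.6. If $\gamma>1$, every run with $v_1>B_\infty$ has $\lim v_t>1$, and so converges to zero. ∎

**Proof of Theorem 3.3.** Here $N_t=t^\gamma/B_t$, and $\nu=2\gamma-1$ for $\gamma\le1$. Since $v_t\to1$ implies $z_t\to0$, the table and the convergence of $v_t$ follow from Theorem 3.2 and Lemma A.9.

Now let $v_0=0$. Each $x_t$ is a real-analytic function of $x_1$ on each half-line. It is not identically zero, because $|x_{k+1}-x_k|\le2\theta_k^{-1/2}$ regardless of $x_1$. So only countably many $x_1$ ever lead to $x_t=0$. By injectivity, only $x_1=\pm1$ lead to the cycle.

For $\gamma<1$, the proof of item 1 of Theorem 3.2 did not use the ratio bound. It therefore applies to all other $x_1$, and gives an unbounded loss when $\gamma>1/2$. The last assertion is contained in Lemma A.6. ∎
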